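# On lossless random impedance networks: absorption for smooth disorder and the central singularity of matrices with a constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider impedance networks on $\mathbb Z^d$ with finite-range bonds of admittance proportional to $\lambda-a_e$, where the $a_e$ are independent and have a common smooth, rapidly decreasing density. We prove that, as the losses are removed, the effective conductivity tends to a locally Hölder continuous limit with strictly positive dissipative part. For $d\ge2$ this holds at every $\lambda$ interior to the convex hull of the support of the density, and for $d=1$ wherever the density is positive. At each such $\lambda$, the conductivity of a large periodic lossless sample converges in law to a Cauchy variable whose half-width is the absorption. For bounded laws that only contain a smooth component, absorption persists at almost every such $\lambda$. As an application, the mean eigenvalue density of banded Gaussian matrices with vanishing row sums diverges at the band centre for every fixed bandwidth, as $|E|^{-1/2}$ in one dimension and logarithmically in two. The strictly binary law is not covered.

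---

A finite circuit of ideal coils and capacitors, driven away from its resonances, absorbs no energy. Dykhne [1] noticed that an infinite random circuit can behave differently. For a symmetric planar mixture of two phases, duality gives the conductivity $\sqrt{\sigma_0\sigma_1}$, which is real when $\sigma_0$ and $\sigma_1$ are imaginary with opposite signs. The effect is attributed to resonances that become dense as the sample grows, and it underlies the network description of optical absorption in metal–dielectric films [2,3].

In the Bergman–Milton representation [4,5], the absorption is the density of a spectral measure. A dense set of resonances does not make this density positive: the measure could be singular, or the resonances could fail to couple to the applied field. To our knowledge, positivity has been established on Euclidean lattices only in solvable cases, namely self-dual planar networks, nearest-neighbour chains, and Cauchy disorder [6].

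More is known about the resonances themselves when the connectivity is large. Fyodorov [3] computed their density for the fully connected network, whose Kirchhoff matrix is a random matrix with vanishing row sums. Stäring, Mehlig, Fyodorov and Luck [7] obtained the same density for banded Gaussian matrices with this constraint and compared it with quasi one-dimensional networks. In their limit of large bandwidth, the correlations created by the constraint drop out. Rigorous results for mean-field matrices are given in Refs. [8,9]. At finite connectivity, Taraskin and Elliott [10] predicted from the coherent potential approximation that the constraint produces a singularity at zero energy.

This paper treats both questions for smooth laws, at fixed connectivity and any strength of disorder. We show first that Dykhne's absorption does not depend on duality or on the dimension. We then show that it fixes the amplitude of the zero-energy singularity.

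## *Formulation of the problem.*

Fix $d\ge1$ and a finite set $\mathcal R\subset\mathbb Z^d$ that contains the $d$ unit vectors and is disjoint from $-\mathcal R$. A bond $e=(x,r)$, with $r\in\mathcal R$, joins $x$ to $x+r$, and $(\nabla V)_e=V_{x+r}-V_x$. The geometry of Ref. [7] is $d=1$, $\mathcal R=\{1,\dots,b/2\}$. We work on the torus of side $L$, with $N=L^d$ sites. The conductances are
$$c_e=z-a_e,\qquad z=\lambda+i\eta ,$$
with independent, identically distributed real $a_e$. Averages are written $\langle\cdots\rangle$, and $\mathbb C_+$ is the open upper half-plane.

If $a_e>0$ and $\lambda=\omega^2$, then $c_e/(i\omega)$ is the admittance of a unit capacitor in parallel with an inductance $1/a_e$ and a leak $\eta/\omega$. If $a_e\in\{0,1\}$, one recovers the binary network, with $z=\sigma_0/(\sigma_0-\sigma_1)$.

An applied field $\xi\in\mathbb R^d\setminus\{0\}$ defines $\xi_e=\xi\cdot r$. The local field $\mathcal E=\xi+\nabla V$ solves the Kirchhoff equations $\nabla^Tc\,\mathcal E=0$ with periodic $V$, and the conductivity of the sample is
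$$\sigma_L(z;\xi)=N^{-1}\sum_e\xi_ec_e\mathcal E_e=N^{-1}\sum_ec_e|\mathcal E_e|^2. \tag{1}$$
For $z\in\mathbb C_+$ it converges, as $L\to\infty$, to a non-random quadratic form $\sigma(z;\xi)$ (Lemma 1). The absorbed power is proportional to $\operatorname{Im}\sigma$. For fixed real $\lambda$, $\sigma_L(\lambda;\xi)$ is almost surely defined, and it is real.

Let $\rho$ be a probability density in the Schwartz class. Its *band* $I$ is the interior of the convex hull of its support if $d\ge2$, and the set $\{\rho>0\}$ if $d=1$. We prove four results.

**Theorem 1.** *Let the $a_e$ have density $\rho$. Then $\sigma(z;\xi)$ has a locally Hölder continuous extension to $\mathbb C_+\cup I$, and*
$$\operatorname{Im}\sigma(\lambda;\xi)>0\qquad\text{for every }\lambda\in I,\ \xi\ne0 .$$

The Bergman–Milton measure therefore has a positive continuous density on $I$. By (1), the mean square local field diverges exactly as $1/\eta$. For Gaussian disorder $I=\mathbb R$. The theorem also covers a binary network of any concentration whose two component values have an arbitrarily small smooth spread. For $d\ge2$, such a network absorbs throughout the interval between the two values, including the gaps predicted by effective-medium theory [2].

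**Theorem 2.** *Let the $a_e$ have density $\rho$, and fix $\lambda\in I$ and $\xi\ne0$. As $L\to\infty$, $\sigma_L(\lambda;\xi)$ converges in law to the Cauchy distribution with centre $\operatorname{Re}\sigma(\lambda;\xi)$ and half-width $\operatorname{Im}\sigma(\lambda;\xi)$.*

A lossless network is thus not self-averaging. Cauchy laws are known to arise very generally when the spectral parameter is sampled at random [11]. Here it is fixed.

**Theorem 3.** *Let the $a_e$ be bounded, with law $\epsilon\rho(a)\,da+(1-\epsilon)\mu$, where $0<\epsilon\le1$ and $\mu$ is any probability measure. Then, for each $\xi\neq0$, $\operatorname{Im}\sigma(\lambda+i0;\xi)>0$ for almost every $\lambda$ in the band $I$ of $\rho$.*

This includes the uniform law, and binary networks in which only a small fraction of the components deviate from their nominal values. Our argument gives nothing at $\epsilon=0$.

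The last result concerns $M=\nabla^Ta\nabla$. With $J=-a$ on the bonds, its entries are $M_{xy}=J_{xy}-\delta_{xy}\sum_lJ_{xl}$. For $d=1$ and centred Gaussian $\rho$, this includes the banded ensemble of Ref. [7].

**Theorem 4.** *Let the $a_e$ have density $\rho$, with $0\in I$ and $d\in\{1,2\}$. Near $E=0$, the limiting mean eigenvalue distribution of $M$ has a density $\nu(E)$ with the following behaviour as $E\to0$. If $d=1$ and $s=\sigma(0;1)$, then*
$$\nu(E)\sim\frac1{2\pi\sqrt{|sE|}}\times\begin{cases}\sin(\tfrac12\arg s),&E>0,\\ \cos(\tfrac12\arg s),&E<0.\end{cases} \tag{2}$$
*If $d=2$, then*
$$\nu(E)\sim\frac{\log(1/|E|)}{8\pi^3}\int_0^{2\pi}\operatorname{Im}\frac{-1}{\sigma(0;(\cos\vartheta,\sin\vartheta))}\,d\vartheta. \tag{3}$$
*All three amplitudes are strictly positive.*

The density found in Ref. [7] for $b\to\infty$ is bounded. By (2), it is not approached uniformly.

## *Method.*

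Any analytic function $m$ on $\mathbb C_+$ whose imaginary part has one sign satisfies $|m'(i\eta)|\le|\operatorname{Im}m(i\eta)|/\eta$. We improve this by a power of $\eta$ for the averaged response of a network, uniformly in its size. Integration then bounds the absorption from above and from below. The gain is possible because $m'$ is an average of squared fields, whereas $\operatorname{Im}m$ involves their squared moduli. We use Lloyd's Cauchy average [6], Wegner's one-variable integration [12], and outer functions as in Szegő's prediction theorem [13].

It is convenient to work in a general setting. Let $\mathcal B$ be a finite set of bonds, and let $\mathcal D\subset\mathcal B$ have indicator $\chi$. To each bond attach a nonzero real vector $\varphi_e$. Let $A_0$ be a complex symmetric matrix with
$$\operatorname{Im}A_0\ge0,\qquad \operatorname{Im}A_0+\sum_{e\in\mathcal D}\varphi_e\varphi_e^T>0 .$$
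Call $c=(c_e)$ *passive* if all $\operatorname{Im}c_e\ge0$, with strict inequality on $\mathcal D$. For passive $c$ and a real source $v\ne0$, put
$$A=A_0+\sum_ec_e\varphi_e\varphi_e^T,\qquad X=v^TA^{-1}v,\qquad u_e=\varphi_e^TA^{-1}v,\qquad R_{ef}=\varphi_e^TA^{-1}\varphi_f .$$
These are bounded as long as $\operatorname{Im}c_e$ stays away from zero on $\mathcal D$. The matrix $T=-\operatorname{Im}A^{-1}=(A^{-1})^*(\operatorname{Im}A)A^{-1}$ is real and positive definite, and
$$-\operatorname{Im}X=v^TTv\ge\sum_e\operatorname{Im}c_e\,|u_e|^2,\qquad \frac{\partial X}{\partial c_e}=-u_e^2. \tag{4}$$

Suppose that $\operatorname{Im}c_e\ge y'>0$ on a set $S$. The formula for $T$ gives $y'\|R_{SS}g\|^2\le|g^*R_{SS}g|$ for $g\in\mathbb C^S$. Hence
$$\|R_{SS}\|\le\frac1{y'},\qquad \|R_{SS}(c)-R_{SS}(c')\|\le\frac{\max_e|c_e-c'_e|}{y'^2}, \tag{5}$$
if $c'$ obeys the same bound and agrees with $c$ outside $S$. The rank-one formula gives
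$$R_{ff}=\frac1{c_f+w_f},\qquad u_f=\frac{F_f}{c_f+w_f}, \tag{6}$$
where $w_f$ and $F_f$ are independent of $c_f$ and analytic in the other conductances. Since $-\operatorname{Im}R_{ff}\ge\operatorname{Im}c_f\,|R_{ff}|^2$, we have $\operatorname{Im}w_f\ge0$.

Let the $x_e$ be independent with a Schwartz density $q$, and define
$$m(t)=\langle X(x+t\chi)\rangle,\qquad t\in\mathbb C_+ .$$
We assume that each bond of $\mathcal D$ can be made resonant by a local choice of values, whatever the rest of the network does.

**Condition (R),** with parameters $\ell,\tau,y\in(0,1]$ and $n\in\mathbb N$. For each $f\in\mathcal D$ there are a set $S_f\subset\mathcal B$ containing $f$ and real numbers $s^f_e$, $e\in S_f$, such that:

1. $|S_f|\le n$, and no bond lies in more than $n$ of these sets;
2. $q\ge\tau$ on each interval $[s^f_e-2\ell,\,s^f_e+2\ell]$;
3. $-\operatorname{Im}R_{ff}(c)\ge\tau$ for every passive $c$ with $c_e=s_e^f+iy$ on $S_f$.

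**Proposition.** *Given $\ell$ and $\tau$, there are $y_0\in(0,\ell]$ and $\alpha\in(0,1)$ such that (R) with $y\le y_0$ implies*
$$|m'(i\eta)|\le C\eta^{\alpha-1}|\operatorname{Im}m(i\eta)|,\qquad 0<\eta\le1. \tag{7}$$
*The constant depends only on $\ell,\tau,y,n$ and on bounds for finitely many Schwartz seminorms of $q$. Consequently, for $0<\eta'\le\eta\le1$,*
$$C^{-1}\le\frac{\operatorname{Im}m(i\eta)}{\operatorname{Im}m(i)}\le C,\qquad |m(i\eta)-m(i\eta')|\le C\eta^\alpha|\operatorname{Im}m(i)|. \tag{8}$$

*Proof.* To obtain (8) from (7), integrate first the logarithmic derivative of $|\operatorname{Im}m(i\eta)|$ and then $m'$.

Let $\omega_0\in(0,\frac12]$ be a lower bound for the harmonic measure of $[-\ell,\ell]$ in $\mathbb C_+$, seen from any point of
$$\mathcal W=\{w\in\mathbb C_+:|w|\le\ell\}\cup\{w:|w|\le2/\tau,\ \operatorname{Im}w\ge\tau\ell^2/4\}.$$
It exists because the harmonic measure is at least $\frac12$ on the first set and the second set is compact. Put
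$$y_0=\min(\tau\ell^2/4,\ \omega_0\ell/4),\qquad \alpha=\omega_0/4,\qquad \delta=\tau y^2/4 .$$
We prove (7) at the point $2i\eta$. By (4) we may assume $\eta\le\delta$. The $s_e^f$ are bounded, since $q(s^f_e)\ge\tau$.

*Step 1: half of the loss is traded for disorder.* Let $p$ be the convolution of $q$ with the Cauchy density of half-width $\eta$. For the rest of the proof, averages refer to $c=x+i\eta\chi$, where the independent $x_e$ have density $p$ on $\mathcal D$ and $q$ elsewhere. Poisson's formula for the bounded analytic functions $X$ and $u_f^2$, together with (4), gives
$$\Gamma:=-\operatorname{Im}m(2i\eta)=\langle v^TTv\rangle\ge\eta\sum_{f\in\mathcal D}\langle|u_f|^2\rangle,\qquad m'(2i\eta)=-\sum_{f\in\mathcal D}\langle u_f^2\rangle. \tag{9}$$

We have $p(x)\ge C^{-1}\eta/(1+x^2)$ everywhere, and $p\ge C^{-1}$ on the intervals in (R). Let $\Omega_f$ be analytic in $\mathbb C_+$, with real part the harmonic measure of $[-s_f^f-\ell,-s_f^f+\ell]$. The outer function
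$$h_f(w)=(w+i)^{-2}\,\eta^{(1-\Omega_f(w))/2}$$
then satisfies
$$|h_f(w)|\le|w+i|^{-2},\qquad |h_f(-x)|^2\le\frac{Cp(x)}{1+x^2}\quad\text{for almost all real }x. \tag{10}$$

*Step 2: the absorption controls a projection of the field.* Let $\mathcal A_f$ be the algebra of bounded measurable functions of $(c_g)_{g\notin S_f}$ that are analytic in the variables with $g\in\mathcal D$. These variables range over $\operatorname{Im}c_g>\eta/2$, and the others are real. For a square integrable function $Z$ of $(c_g)_{g\notin S_f}$, set
$$\|Z\|_f=\sup\{|\langle ZY\rangle|:\ Y\in\mathcal A_f,\ \langle|Y|^2\rangle\le1\}.$$
This is the $L^2$ norm of the orthogonal projection of $Z$ onto the closed span of the complex conjugates of $\mathcal A_f$. Because $\mathcal A_f$ is an algebra,
$$\|YZ\|_f\le\sup|Y|\,\|Z\|_f\qquad(Y\in\mathcal A_f). \tag{11}$$

Put $S_f'=S_f\setminus\{f\}$ and $Z_f=F_f\,h_f(w_f+i\eta)$. Then $\|Z_f\|_f$ is a function of the conductances on $S'_f$. Let $\gamma_f$ be its mean square. We claim that
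$$\sum_{f\in\mathcal D}\gamma_f\le C\Gamma. \tag{12}$$

For each $f\in\mathcal D$, let $Y_f$ be a finite sum of products of an element of $\mathcal A_f$ with a bounded function of $(x_e)_{e\in S_f'}$. In particular, $Y_f$ does not depend on $x_f$. Define the bounded random source
$$\Phi=\sum_{f\in\mathcal D}\Phi_f\varphi_f,\qquad \Phi_f=Y_f\,\frac{h_f(-x_f)}{p(x_f)} .$$
By (6) and Cauchy's formula,
$$\int h_f(-x_f)\,u_f\,dx_f=-2\pi iZ_f,\qquad\int h_f(-x_f)\,\bar u_f\,dx_f=0 .$$
Since $\varphi_f^TTv=(\bar u_f-u_f)/2i$, it follows that
$$\langle\Phi^TTv\rangle=\pi\sum_f\langle Y_fZ_f\rangle. \tag{13}$$

Next consider $\langle\Phi^*T\Phi\rangle=\sum_{f,g}\langle\bar\Phi_fT_{fg}\Phi_g\rangle$, where $T_{fg}=(\bar R_{fg}-R_{fg})/2i$. Suppose that $f\notin S_g$ and $g\notin S_f$. As a function of $x_f$, the product $R_{fg}Y_g$ is bounded and analytic in $\mathbb C_+$. The function $\overline{h_f(-x_f)}$ also extends analytically to $\mathbb C_+$, where it is bounded by $|x_f+i|^{-2}$. The term containing $R_{fg}$ therefore vanishes on integration over $x_f$. By the conjugate argument, the term containing $\bar R_{fg}$ vanishes on integration over $x_g$.

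Each $f$ has at most $2n$ remaining partners $g$. For these we use $T_{fg}^2\le T_{ff}T_{gg}$, the bound (10), and $\int T_{ff}\,dx_f=\pi$, which follows from (6). The result is
$$\langle\Phi^*T\Phi\rangle\le2n\sum_f\langle|\Phi_f|^2T_{ff}\rangle\le C\sum_f\langle|Y_f|^2\rangle .$$
The Cauchy–Schwarz inequality for the positive form $T$ now turns (13) into
$$\Big|\sum_f\langle Y_fZ_f\rangle\Big|^2\le C\Gamma\sum_f\langle|Y_f|^2\rangle .$$
The allowed $Y_f$ are dense among the square integrable functions of $(x_e)_{e\in S_f'}$ with values in the closure of $\mathcal A_f$. Taking the supremum proves (12).

*Step 3: dependence on the nearby bonds.* Fix $f$ and write $S=S_f$. Let $s\in\mathbb C_+^S$ denote the conductances on $S$, also regarded as a diagonal matrix, and let $\mathbf i=(i,\dots,i)$. Put
$$D(s)=\frac{\det A(s)}{\det A(\mathbf i)}=\det\big(1+R_{SS}(\mathbf i)(s-\mathbf i)\big),\qquad P(s)=D(s)\,u_f(s).$$
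We have $u_S(s)=(1+R_{SS}(\mathbf i)(s-\mathbf i))^{-1}u_S(\mathbf i)$. By Cramer's rule, $P$ is a polynomial of degree at most $n$ with coefficients in $\mathcal A_f$. It does not depend on $s_f$, because $D$ is proportional to $s_f+w_f$.

Write $|s|=\max|s_e|$, and let $0<y'\le\min(1,\min_e\operatorname{Im}s_e)$. From (5) and $1/D(s)=\det(1-R_{SS}(s)(s-\mathbf i))$ we get
$$|D(s)|\le(2+|s|)^n,\qquad|D(s)|^{-1}\le(2+|s|)^ny'^{-n}.$$
Let $B_f$ be the largest seminorm $\|\cdot\|_f$ of a coefficient of $P$, and let $\tilde B_f$ be the largest $L^2$ norm of a coefficient. Both are finite. By (11),
$$\|u_f(s)\|_f\le C(2+|s|)^{2n}y'^{-n}B_f,\qquad\|u_f(s)\|_{L^2}\le C(2+|s|)^{2n}y'^{-n}\tilde B_f. \tag{14}$$

Conversely, the coefficients of a Hilbert-space-valued polynomial of bounded degree are controlled by its $L^2$ norm over any real cube of given side, translated by a bounded complex vector. We apply this on $s^f+i\eta\chi+[-\ell,\ell]^S$. There $|P|\le C|u_f|$, and the density of the $x_e$ is bounded below. Thus $\tilde B_f^2\le C\langle|u_f|^2\rangle$, and (9) gives
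$$\sum_f\tilde B_f^2\le C\Gamma/\eta. \tag{15}$$

*Step 4: the gain.* We show that
$$B_f^2\le C\eta^{2\alpha-1}\gamma_f. \tag{16}$$
For $t$ in the half-disc $|t|\le\ell$, $\operatorname{Im}t\ge0$, define
$$\Psi(t)=\int_{[-\delta,\delta]^{S'_f}}\big\|Z_f(s^f+x+i\eta\chi+t\mathbf 1)\big\|_f^2\,dx ,$$
where the argument lists the conductances on $S_f'$. This is the squared norm of a Hilbert-space-valued function that is analytic inside the half-disc and continuous up to its boundary. Hence $\log\Psi$ is subharmonic.

On the diameter, the cube of integration lies where the density of the $x_e$ is bounded below, so $\Psi(t)\le C\gamma_f$. On the arc we use
$$Z_f=(w_f+i)\,h_f(w_f+i\eta)\cdot u_f\big|_{c_f=i}. \tag{17}$$
The factor multiplying $u_f$ belongs to $\mathcal A_f$ and is bounded by 1. By (11) and (14), $\Psi(t)\le C(\operatorname{Im}t)^{-2n}B_f^2$.

Seen from $iy$, the arc has harmonic measure $\varepsilon=\frac4\pi\arctan(y/\ell)\le\omega_0/2$, and $\log\operatorname{Im}t$ is integrable against that measure. Therefore
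$$\Psi(iy)\le C\gamma_f^{1-\varepsilon}B_f^{2\varepsilon}. \tag{18}$$

At $t=iy$, the conductances on $S_f'$ are within $2\delta$ of those in (R). Take $c_f=s^f_f+iy$. By (5), $-\operatorname{Im}R_{ff}\ge\tau/2$ for all values of the conductances outside $S$. With $w'=w_f+s_f^f$, this reads
$$|w'+iy|^2\le\frac2\tau(\operatorname{Im}w'+y).$$
Hence $|w'+i\eta|\le|w'+iy|\le2/\tau$. If $\operatorname{Im}w'\le\tau\ell^2/4$, we also get $|w'+i\eta|\le\ell$. In either case $w'+i\eta\in\mathcal W$, so $\operatorname{Re}\Omega_f(w_f+i\eta)\ge\omega_0$.

The factor in (17) thus has an inverse in $\mathcal A_f$ bounded by $C\eta^{-(1-\omega_0)/2}$. By (11), $\|P\|_f^2\le C\eta^{\omega_0-1}\|Z_f\|_f^2$ on the cube that defines $\Psi(iy)$. Passing to the coefficients of $P$ and using (18), we find
$$B_f^2\le C\eta^{\omega_0-1}\gamma_f^{1-\varepsilon}B_f^{2\varepsilon}.$$
Since $(1-\omega_0)/(1-\varepsilon)\le1-\omega_0/2=1-2\alpha$, this proves (16).

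*Step 5: return to the physical values.* Put
$$K(t)=\int\big\langle u_f(x+2i\eta\chi+t\mathbf 1)^2\big\rangle\prod_{e\in S}q(x_e)\,dx_e ,$$
where the argument lists the conductances on $S$ and the average is over the other bonds. The function $K$ is analytic in $\mathbb C_+$ and continuous at $0$. By Poisson's formula, $K(0)=\langle u_f^2\rangle$.

Because $u_f(s)\in\mathcal A_f$, we have $|\langle u_f(s)^2\rangle|\le\|u_f(s)\|_f\,\|u_f(s)\|_{L^2}$. A real shift of $t$ can be transferred to the densities $q$, and so can any number of derivatives. By (14),
$$|K^{(j)}(iy')|\le Cy'^{-2n}B_f\tilde B_f\qquad(0<y'\le1,\quad 0\le j\le2n+1).$$
Taylor's formula about $t=i$, with integral remainder of order $2n+1$, gives $|K(0)|\le CB_f\tilde B_f$. Combining this with (9), (12), (15) and (16), we obtain
$$|m'(2i\eta)|\le C\sum_fB_f\tilde B_f\le C(\eta^{2\alpha-1}\Gamma)^{1/2}(\Gamma/\eta)^{1/2}=C\eta^{\alpha-1}\Gamma .\qquad∎$$

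## *Random impedance networks.*

We first need the limit $L\to\infty$ at fixed loss. This is classical homogenisation [5,14], and we include a proof in the form required. Let $\phi_k(x)=N^{-1/2}e^{ik\cdot x}$, where $k\in(-\pi,\pi]^d$ is a momentum of the torus.

**Lemma 1.** *Let the $a_e$ have moments of all orders, and fix $z\in\mathbb C_+$. Then $\sigma_L(z;\xi)$ converges in mean to a non-random quadratic form $\sigma(z;\xi)$. For $k\ne0$ and $\zeta\in\mathbb C_+$,*
$$\phi_k^*(\nabla^Tc\nabla+\zeta)^{-1}\phi_k=\frac1{\zeta+\Sigma_L}, \tag{19}$$
*where $\operatorname{Im}\Sigma_L\ge C^{-1}|k|^2$ and each moment of $|\Sigma_L|/|k|^2$ is bounded uniformly in $L,k,\zeta$. Moreover, $|k|^{-2}(\Sigma_L-\sigma(z;k))\to0$ in mean as $(1/L,k,\zeta)\to0$.*

*Proof.* We also allow $k=\zeta=0$. Put $(\nabla_kW)_{(x,r)}=e^{ik\cdot r}W_{x+r}-W_x$. Given a field $\kappa$ that depends only on $r$, let $W$ be the solution with zero sum of
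$$\nabla_k^*c\,\mathcal E+\zeta W=\text{const},\qquad\mathcal E=\kappa+\nabla_kW,$$
and set $\Sigma_L=N^{-1}\kappa^*c\,\mathcal E$. The choice $k=\zeta=0$, $\kappa=\xi$ gives $\sigma_L$. The choice $\kappa=\nabla_k1$ gives (19), by the Schur complement formula.

We have $\nabla_kW\perp\kappa$ and $N\Sigma_L=\mathcal E^*c\,\mathcal E+\zeta\|W\|^2$. Hence
$$\eta\|\kappa\|^2\le\eta\|\mathcal E\|^2\le N\operatorname{Im}\Sigma_L\le N|\Sigma_L|\le\|c\kappa\|^2/\eta ,$$
which proves the stated bounds.

Call a field *local* if it is a bounded, translation-covariant function of finitely many nearby $a_e$. We claim that, for fixed $\kappa$, the field $\mathcal E$ can be approximated to any accuracy, in mean square per site, by one local field that serves for all sufficiently small $(1/L,k,\zeta)$. The lemma then follows from the law of large numbers, linearity in $\kappa$, and $e^{ik\cdot r}-1=ik\cdot r+O(|k|^2)$.

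Suppose first that the $a_e$ are bounded. For a large constant $K_0$ we can write $c=iK_0(1-Q)$ with $\sup|Q_e|<1$. Then $\mathcal E=\sum_{j\geq 0}(\Pi_{k,\zeta}Q)^j\kappa$. Here the Fourier multiplier $\Pi_{k,\zeta}$ vanishes on constant fields, and on the other modes it equals
$$\nabla_k\big(\nabla_k^*\nabla_k+\zeta/(iK_0)\big)^{-1}\nabla_k^* .$$
Its symbol has norm at most 1. Away from zero momentum, it converges locally uniformly to the continuous symbol of $\Pi_{0,0}$.

If $F$ is local, the normalised Fourier coefficients of $F-\langle F\rangle$ have uniformly bounded variance. In $\Pi_{k,\zeta}F=\Pi_{k,\zeta}(F-\langle F\rangle)$ we may therefore replace the symbol by a fixed trigonometric polynomial that is close to that of $\Pi_{0,0}$ in $L^2$. The error is small in mean square, and the result is local. Induction on $j$ proves the claim.

In general, put $a'_e=a_e\mathbf 1(|a_e|\le K_1)$, with corresponding field $\mathcal E'$. Subtracting the two equations and pairing with $W-W'$ gives $\eta\|\mathcal E-\mathcal E'\|\le\|(a-a')\mathcal E'\|$. Let $\mathcal E^0_e$ be the value of $\mathcal E'_e$ when $a'_e$ is replaced by $0$. The same inequality gives $|\mathcal E_e^0|\le(1+|a_e|/\eta)|\mathcal E_e'|$. Since $\mathcal E_e^0$ is independent of $a_e$,
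$$\langle|(a_e-a_e')\mathcal E'_e|^2\rangle=\langle(a_e-a_e')^2\rangle\langle|\mathcal E^0_e|^2\rangle\le C\langle(a_e-a'_e)^2\rangle\langle|\mathcal E_e'|^2\rangle .$$
This tends to zero uniformly as $K_1\to\infty$. ∎

We apply the Proposition to two problems.

**(A) A loaded sample.** The unknowns are a potential $V$ with zero sum and a number $t$. We set $\varphi_e^T(V,t)=(\nabla V)_e+tN^{-1/2}\xi_e$ and $v^T(V,t)=t$. The matrix $A_0$ is that of the form $\zeta t^2$, with $\operatorname{Im}\zeta\ge0$. Then $X=1/(\sigma_L+\zeta)$.

**(B) A grounded sample.** The unknown is $V$, and $A=\nabla^Tc\nabla+\zeta$ with $\zeta\in\mathbb C_+$.

**Lemma 2.** *Let $\lambda_0\in I$. There are $\ell,\tau\in(0,1]$ such that, for every $y\in(0,\ell]$, there are $n,L_0$ and $\zeta_0>0$ with the following property. Let $L\ge L_0$ and $|\lambda-\lambda_0|\le\ell$, take $q(x)=\rho(\lambda-x)$, and let $\mathcal D=\mathcal B$ be the set of all bonds. Then (R) holds, even with $2\tau$ in item 3, for problem (A) and for problem (B) with $|\zeta|\le\zeta_0$. The sets $S_f$ do not depend on $\lambda$, $\xi$ or $\zeta$.*

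*Proof.* On the infinite lattice, let $\mathcal G$ be the closure in $\ell^2$ of the gradients of finitely supported potentials, and let $\Pi$ project onto it. Finitely supported divergence-free flows are dense in $\mathcal G^\perp$ [15]. Indeed, a field orthogonal to both families is the gradient of a harmonic function. Its components are then square summable harmonic functions, and they vanish by Fourier transformation.

Consider a configuration $a^0_{(x,r)}=a_r$ that depends only on the direction $r$. The operator $H=\Pi a^0\Pi$ on $\mathcal G$ is unitarily equivalent to multiplication by
$$\Lambda(k)=\frac{\sum_ra_r\sin^2(k\cdot r/2)}{\sum_r\sin^2(k\cdot r/2)} .$$
The spectral measure $\mu_f$ of $\Pi\delta_f$ is the image under $\Lambda$ of a measure whose density is positive almost everywhere. Its support therefore contains the range of $\Lambda$ on the punctured torus $k\neq0$.

We can choose the $a_r$ in $\{\rho>0\}$ so that this range contains $\lambda_0$. For $d=1$, take all $a_r=\lambda_0$. For $d\ge2$, take $a_-<\lambda_0<a_+$ with $\rho(a_\pm)>0$, and switch the $a_r$ from $a_-$ to $a_+$ one at a time. Each range is an interval. Consecutive ranges intersect, as one sees by taking a small $k$ orthogonal to the switched vector. Together they cover $[a_-,a_+]$.

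Choose $\ell$ and $\tau$ so that $\rho\ge\tau$ within $5\ell$ of each $a_r$. For $y\le\ell$,
$$\int_{\lambda_0-2\ell}^{\lambda_0+2\ell}d\lambda'\int\frac{y\,d\mu_f(t)}{(\lambda'-t)^2+y^2}\ge\frac\pi2\,\mu_f([\lambda_0-\ell,\lambda_0+\ell])>0 .$$
After decreasing $\tau$, independently of $y$ and $f$, there is thus a $\lambda'$ within $2\ell$ of $\lambda_0$ such that
$$g=(\lambda'+iy-H)^{-1}\Pi\delta_f\qquad\text{satisfies}\qquad-\operatorname{Im}g_f\ge3\tau .$$
Put $s^f_e=\lambda'-a_e^0$. Item 2 of (R) follows.

We have $g\in\mathcal G$ and $(s^f+iy)g-\delta_f\in\mathcal G^\perp$. By density, there are finitely supported $U,j,j'$, with $j$ divergence-free, such that
$$(s^f+iy)\nabla U=\delta_f+j+j',\qquad\|\nabla U-g\|\le\tau/2,\qquad\|j'\|\le\tau y/4 .$$
We may arrange that $\sum_xU_x=0$, since a fixed mass spread over a large cube has an arbitrarily small gradient in $\ell^2$. Then $U=\nabla^Tj''$ for a finitely supported $j''$. Let $S_f$ consist of $f$ and the supports of $\nabla U,j,j',j''$. We make this construction for one bond of each direction and translate it, which gives item 1.

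For large $L$ the construction embeds in the torus. The flow $j$ is orthogonal to every gradient on $\mathbb Z^d$, including that of $x\mapsto\xi\cdot x$, so $\sum_ej_e\varphi_e=0$. If $c=s^f+iy$ on $S_f$, it follows that
$$AU=\varphi_f+\sum_{e\in S_f}\tilde\jmath_e\varphi_e .$$
In problem (A), $U$ stands for $(U,0)$ and $\tilde\jmath=j'$. In problem (B), $\tilde\jmath=j'+\zeta j''$. For small $\zeta_0$ we have $\|\tilde\jmath\|\le\tau y/2$ in both cases. By (5), $|R_{ff}-(\nabla U)_f|\le\tau/2$, and hence $-\operatorname{Im}R_{ff}\ge2\tau$. ∎

Below we fix $\lambda_0\in I$, take $\ell$ and $\tau$ from Lemma 2, and then take $y=y_0(\ell,\tau)$. The constants of the Proposition are then uniform in $L\geq L_0$, $\xi$, the admissible $\zeta$, and $|\lambda-\lambda_0|\le\ell$.

*Proof of Theorem 1.* Use problem (A) with $\zeta=0$. By (1), the analytic functions $\langle1/\sigma_L(z;\xi)\rangle$ are bounded by $1/(\eta|\xi|^2)$. By Lemma 1 they converge to $1/\sigma(z;\xi)$, and hence they do so locally uniformly. The bound (7) passes to the limit. After multiplication by $|\sigma|^2$ it becomes
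$$|\partial_z\sigma(z;\xi)|\le C\eta^{\alpha-1}\operatorname{Im}\sigma(z;\xi)\qquad(|\lambda-\lambda_0|\le\ell,\ 0<\eta\le1).$$
Integrating downwards from $\eta=1$ gives
$$C^{-1}|\xi|^2\le\operatorname{Im}\sigma(z;\xi)\le C|\xi|^2,\qquad|\partial_z\sigma(z;\xi)|\le C\eta^{\alpha-1}|\xi|^2. \tag{20}$$
To compare two points at a small distance $h$, raise both by $h$ and join them. The second bound gives a difference of at most $Ch^\alpha|\xi|^2$. So $\sigma$ has a Hölder continuous extension near $\lambda_0$, and the first bound persists on the real axis. ∎

*Proof of Theorem 2.* Use problem (A) with $\zeta\in\mathbb C_+$. Almost surely $\lambda$ is not a resonance of the sample, because the Kirchhoff determinant on potentials of zero sum is a nonzero polynomial in the $a_e$. Let $\eta'\to0$ in (8). Dominated convergence gives, uniformly in $L$,
$$\left|\Big\langle\frac1{\sigma_L(\lambda;\xi)+\zeta}\Big\rangle-\Big\langle\frac1{\sigma_L(\lambda+i\eta;\xi)+\zeta}\Big\rangle\right|\le\frac{C\eta^\alpha}{\operatorname{Im}\zeta}.$$
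Now let $L\to\infty$ and then $\eta\to0$. By Lemma 1 and Theorem 1,
$$\Big\langle\frac1{\sigma_L(\lambda;\xi)+\zeta}\Big\rangle\longrightarrow\frac1{\sigma(\lambda;\xi)+\zeta}\qquad(\zeta\in\mathbb C_+).$$
By Poisson's formula, the limit is the same transform of the stated Cauchy law. Convergence of Stieltjes transforms implies convergence in law. ∎

*Proof of Theorem 3.* Mark each bond independently with probability $\epsilon$. Draw $a_e$ from $\rho$ on the marked bonds and from $\mu$ on the others. Let $\mathcal B$ be the set of marked bonds, and let $\mathcal D=\{f:S_f\subset\mathcal B\}$. Each bond lies in $\mathcal D$ with probability at least $\epsilon^n$.

Consider problem (A) with $\zeta=0$, and condition on the marks and on the unmarked values. Absorb into $A_0$ the unmarked bonds and the loss $\operatorname{Im}z>0$ of all bonds. If $|\operatorname{Re}z-\lambda_0|\le\ell$ and $\operatorname{Im}z\le\tau y^2$, then (R) holds by Lemma 2 and (5). We let $\eta\to0$ in the first bound of (8) and average over the conditioning. This gives
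$$-\operatorname{Im}\langle1/\sigma_L(z;\xi)\rangle\ge C^{-1}\mathcal H_L(z),\qquad \mathcal H_L(z):=-\operatorname{Im}\langle X(z-a+i\chi)\rangle. \tag{21}$$
The function $\mathcal H_L$ is positive and harmonic on all of $\mathbb C_+$, and it is at most $C/\operatorname{Im}z$.

With the same conductances $z-a+i\chi$, define the analytic function
$$\psi_L(z)=N^{-1/2}\Big\langle\sum_{f\in\mathcal D}\xi_fu_f\Big\rangle .$$
By (4) and the Cauchy–Schwarz inequality, $|\psi_L|^2\le C\mathcal H_L$. Since the $a_e$ are bounded, the Neumann series at large $|z|$ gives
$$u=\frac{N^{1/2}\xi}{z\sum_e\xi_e^2}+O(|z|^{-2})$$
in $\ell^2$, uniformly in $L$. Hence $|z\psi_L(z)|\ge\epsilon^n-C/|z|$.

Along a subsequence, $\psi_L$ and $\mathcal H_L$ converge locally uniformly. The limit $\psi$ is not identically zero, and $|\psi|^2$ has a harmonic majorant. After a conformal map to the disc, $\psi$ therefore belongs to the Hardy space $H^2$, so it has nonzero nontangential limits almost everywhere [13].

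By (21), $-\operatorname{Im}(1/\sigma)\ge C^{-1}|\psi|^2$ near $\lambda_0$. The function $1/\sigma$ takes values in a half-plane, so it has finite boundary values almost everywhere. Near $\lambda_0$, almost all of these have strictly negative imaginary part. Countably many such neighbourhoods cover $I$. ∎

## *Matrices with a constraint.*

The matrix $\zeta-M$ is problem (B) at $z=0$, that is, a network of lossless bonds with every site grounded through the admittance $\zeta$. The Proposition allows us to homogenise it at fixed loss and remove the loss afterwards.

*Proof of Theorem 4.* The mean eigenvalue distribution of $M$ has a limit, because cutting the torus into large independent cubes changes $M$ by a matrix of small relative rank. Its Stieltjes transform is
$$G(\zeta)=\lim_{L\to\infty}N^{-1}\sum_kg_L(k;0),\qquad g_L(k;z)=\big\langle\phi_k^*(\nabla^T(z-a)\nabla+\zeta)^{-1}\phi_k\big\rangle .$$
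The term $k=0$ equals $1/(N\zeta)$ and may be dropped. Put
$$\Theta(k,\zeta)=\frac{|k|^2+\operatorname{Im}\zeta}{(|k|^2+|\zeta|)^2}.$$

Fix $z\in\mathbb C_+$. From $|\zeta+\Sigma_L|\ge C^{-1}|k|^2$ and $|\zeta|\le|\zeta+\Sigma_L|+|\Sigma_L|$ we get
$$\frac1{|\zeta+\Sigma_L|}\le C\,\frac{1+|\Sigma_L|/|k|^2}{|k|^2+|\zeta|}. \tag{22}$$
The same bound holds with $\sigma(z;k)$ in place of $\Sigma_L$. The convergence in Lemma 1 also holds in mean square, because the higher moments are bounded. It follows that
$$|\operatorname{Im}g_L(k;i)|\le C\Theta,\qquad g_L(k;z)-\frac1{\zeta+\sigma(z;k)}=o(\Theta)\quad\text{as }(1/L,k,\zeta)\to0. \tag{23}$$

The inverse in $g_L$ is a symmetric matrix. Hence $g_L$ is the sum of the mean responses to the real sources $\operatorname{Re}\phi_k$ and $\operatorname{Im}\phi_k$. Apply (8), using Lemma 2 at $\lambda_0=0$. For $L\ge L_0$, $|\zeta|\le\zeta_0$ and every $k\ne0$, we obtain
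$$|\operatorname{Im}g_L(k;0)|\le C\Theta,\qquad|g_L(k;0)-g_L(k;i\eta)|\le C\eta^\alpha\Theta. \tag{24}$$

By (20), the bound (22) holds for $\sigma(i\eta;k)$ uniformly in $0\le\eta\le1$. Thus $1/(\zeta+\sigma(i\eta;k))$ also differs from its value at $\eta=0$ by at most $C\eta^\alpha\Theta$. Choosing first $\eta$ small and then using (23), we find
$$g_L(k;0)-\frac1{\zeta+\sigma(0;k)}=o(\Theta)\qquad\text{as }(1/L,k,\zeta)\to0. \tag{25}$$

The first bound in (24) gives $|\operatorname{Im}G(\zeta)|\le C\int\Theta\,dk$. The right side stays bounded as $\zeta$ approaches any small real $E\ne0$, and it is $o(1/|\zeta|)$ as $\zeta\to0$ along the imaginary axis. The limiting distribution is therefore absolutely continuous near $0$, with density $\nu(E)=-\pi^{-1}\operatorname{Im}G(E+i0)$.

As $E\to0$, the integral $\int\Theta(k,E)\,dk$ is of order $|E|^{-1/2}$ for $d=1$ and $\log(1/|E|)$ for $d=2$. Momenta outside a fixed neighbourhood of zero contribute only $O(1)$ to $\nu$. So (25) gives
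$$\nu(E)=-\frac1\pi\operatorname{Im}\int_{|k|\le1}\frac{dk}{(2\pi)^d}\,\frac1{E+\sigma(0;k)}+o\Big(\int\Theta(k,E)\,dk\Big).$$

For $d=1$ the first integral is $1/(2\sqrt E\sqrt s)+O(1)$, with both square roots in the closed first quadrant. This yields (2). For $d=2$ we use polar coordinates and
$$\int_0^1\frac{t\,dt}{E+s't^2}=\frac{\log(1/|E|)}{2s'}+O(1),$$
uniformly for $s'$ in compact subsets of $\mathbb C_+$. This yields (3). The amplitudes are positive because $\operatorname{Im}\sigma(0;\xi)>0$ by Theorem 1. ∎

---

[1] A. M. Dykhne, Sov. Phys. JETP **32**, 63 (1971).

[2] Th. Jonckheere and J. M. Luck, J. Phys. A **31**, 3687 (1998).

[3] Y. V. Fyodorov, J. Phys. A **32**, 7429 (1999).

[4] D. J. Bergman, Phys. Rep. **43**, 377 (1978); G. W. Milton, J. Appl. Phys. **52**, 5286 (1981).

[5] K. Golden and G. Papanicolaou, Commun. Math. Phys. **90**, 473 (1983).

[6] P. Lloyd, J. Phys. C **2**, 1717 (1969).

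[7] J. Stäring, B. Mehlig, Y. V. Fyodorov, and J. M. Luck, Phys. Rev. E **67**, 047101 (2003).

[8] W. Bryc, A. Dembo, and T. Jiang, Ann. Probab. **34**, 1 (2006).

[9] J. Huang and B. Landon, arXiv:1510.06390.

[10] S. N. Taraskin and S. R. Elliott, Phys. Rev. B **65**, 052201 (2002); arXiv:cond-mat/0111276.

[11] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[12] F. Wegner, Z. Phys. B **44**, 9 (1981).

[13] J. B. Garnett, *Bounded Analytic Functions* (Springer, New York, 2007), Chaps. II and IV.

[14] R. Künnemann, Commun. Math. Phys. **90**, 27 (1983).

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016), Chap. 9.
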